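# Stratification on Arbitrary Overlays: Stable Matchings and Exchange Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gai, Mathieu, Reynier and de Montgolfier modeled Tit-for-Tat as a stable $b$-matching under a global ranking, and studied its stratification on complete and Erdős–Rényi graphs. We treat arbitrary acceptance graphs, with uniform ranks drawn independently of the graph.

Let $\rho_v$ be the exchange ratio of peer $v$ in the market equilibrium of the graph. Suppose that the equilibrium trade volumes can be approximately carried by small edge weights. Then, in most slots, a peer $v$ of rank $x$ has a mate of rank close to $x/\rho_v$, or no mate if $x>\rho_v$. This condition is also necessary, and for bounded quotas no other deterministic law can occur. Stratification itself occurs exactly when Hall's condition approximately survives the deletion of any set of edges of size linear in the number of slots.

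Under the same small-weight condition, we treat i.i.d. types in a compact space and every continuous utility that is strictly monotone in the mate's rank. Asymptotically, in every stable matching, the outcome of most slots of $v$ lies between the outcomes of complete two-sided markets with imbalances slightly below and slightly above $\rho_v$.

**Keywords:** P2P, stable matching, stratification, exchange equilibrium, overlay network, BitTorrent.

## 1 Introduction

**Motivation.** Peers running Tit-for-Tat tend to end up with partners of similar bandwidth [2]. Gai, Mathieu, Reynier and de Montgolfier [1] explained this *stratification* through the stable matching of a global ranking. They analyzed complete graphs, and Erdős–Rényi graphs under an independence assumption. They suggested that stratification should appear whenever the ranking is uncorrelated with the graph, and asked what other utility functions would produce.

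For one slot per peer, their conjectured fluid limit was obtained in [3], and the bipartite case was related to Mallows permutations in [4]. These analyses need independent, equally likely edges. An overlay shaped by firewalls, locality or arrival times does not have that form.

Two other lines of work allow arbitrary graphs. With one slot per peer, the stable matching is the output of the Ranking algorithm [5], whose size has been studied extensively (see [6]). The closest result to ours is due to Karande, Mehta and Tripathi [7]: on a bipartite graph with $k$ disjoint perfect matchings and both sides randomly ordered, Ranking matches a fraction $1-O(k^{-1/2})$ of the vertices.

Separately, Wu and Zhang [8] modeled bandwidth sharing as an exchange economy. Its equilibrium is given by the bottleneck, or density, decomposition of the graph [9, 10]. Related decompositions govern overloaded first-come-first-served systems with finitely many types [11] and bargaining on networks [12]. We show that this equilibrium also determines who is matched with whom. This connects stable matchings on graphs to the theory of complete continuum markets [13, 14].

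**Contribution.** Throughout, the characteristics of peers are i.i.d. and independent of the overlay, and errors are averaged over slots.

First, we introduce a graph parameter $\sigma$, the *granularity*. Under a global ranking, the law $x\mapsto\min(1,x/\rho_v)$ holds asymptotically if and only if $\sigma\to0$. A weighted mean-square error is at most $63\sigma$, and this order is optimal (Theorem 1).

Second, we characterize the overlays that stratify (Theorem 2). Large degrees and a perfect matching are not enough. For bounded quotas and no isolated peers, the equilibrium law is the only possible deterministic law (Theorem 3).

Third, every $d$-regular overlay with quota $b\le d$ has mean rank offset $O(\sqrt{b/d})$. The offset has order $b/d$ when the least normalized eigenvalue stays away from $-1$ (Theorem 4).

Fourth, we consider all continuous utilities that are strictly monotone in the mate's rank. When $\sigma\to0$, every stable matching is bracketed by complete markets with imbalances on either side of $\rho_v$ (Theorem 5).

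**Roadmap.** Section 2 gives the model and Section 3 defines exchange ratios. Section 4 treats global rankings, and Section 5 other utilities. Section 6 draws consequences for BitTorrent, and Section 7 concludes.

## 2 Model

An *overlay* is a finite simple graph $G=(V,E)$, called the acceptance graph, together with integer quotas $b(v)\ge1$. We write $N(\cdot)$ for neighborhoods, $b(A)=\sum_{v\in A}b(v)$, $B=b(V)$ and $n=|V|\le B$. The ranks $x_v$ are independent and uniform in $[0,1]$. Smaller is better.

A *configuration* is a set $M\subseteq E$ in which each $v$ has at most $b(v)$ mates. Peer $v$ has $b(v)$ *slots*, each empty or holding one mate. The *value* $y$ of a slot is the rank of its mate, or $1$ if it is empty. In a sum over slots, $v$ always denotes the owner and $y$ the value.

An edge $uv\notin M$ is *blocking* if $v$ has a slot with $y>x_u$ and $u$ has a slot with $y>x_v$. Exactly one configuration has no blocking edge [1]; it is called *stable*.

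To compute it, scan the edges in any order in which each peer sees its own edges best first, and accept an edge if both ends have a free slot. A rejected edge has an end filled with better mates, so the result is stable.

Asymptotic statements concern sequences of overlays. A sequence *stratifies* if its stable configurations satisfy
$$\frac1B\,\mathbb E\sum_{\text{slots}}|y-x_v|\longrightarrow0 .$$

## 3 Exchange ratios of an acceptance graph

### 3.1 Equilibrium

For edge weights $f\ge0$, the *load* of $v$ is $f(v)=\sum_{u\in N(v)}f(uv)$. For $\rho:V\to(0,\infty)$, put $\ell_v=\min(1,\rho_v)$. We call $\rho$ *admissible* if:

- **(R1)** $\rho_u\rho_v\ge1$ on every edge;
- **(R2)** $\sum_{\rho_v=r}\ell_vb(v)=\sum_{\rho_v=1/r}\ell_vb(v)$ for every $r>0$.

The constant $\rho\equiv1$ is always admissible.

We call $\rho$ an *equilibrium* if (R1) holds and some weights $f^*$, supported on edges with $\rho_u\rho_v=1$, have loads $\ell_vb(v)$. An equilibrium is admissible: for $r\ne1$, both sides of (R2) equal the weight between the two levels.

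These are the ratios of [8], with slots as endowments. Give the good of $v$ the price $\sqrt{\rho_v}$, and let $v$ send $f^*(uv)/\ell_v$ units to $u$. Then $v$ sells $b(v)$ units and buys $\rho_vb(v)$ units from its cheapest neighbors. For completeness we recall the construction, which uses Fujishige's quadratic program [9].

**Lemma 1.** *An overlay without isolated peers has an equilibrium.*

**Proof.** Minimize $\sum_v(b(v)-f(v))^2/b(v)$ subject to $f\ge0$ and $f(v)\le b(v)$. Put $\ell_v=f(v)/b(v)$.

Every edge has an end with $\ell=1$, since otherwise we could increase its weight. If $f(uv)>0$, then $\ell_u=\min_{w\in N(v)}\ell_w$, since otherwise moving weight from $vu$ to some $vw$ would lower the objective. These two facts imply that all $\ell_v$ are positive.

Set $\rho_v=\ell_v$ if $\ell_v<1$, and $\rho_v=1/\min_{w\in N(v)}\ell_w$ otherwise. On an edge $uv$ with $\ell_v=1$ we have $\rho_v\ge1/\ell_u$ and $\rho_u\ge\ell_u$. Both are equalities if $f(uv)>0$. $\square$

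We will use one consequence of admissibility. For $0<\varepsilon\le1$ and any configuration, (R1) and (R2) give
$$\#\{\text{filled slots with }\rho_v<\varepsilon\}\ \le\ b(\{\rho>1/\varepsilon\})=\sum_{\rho_v<\varepsilon}\ell_vb(v).\tag{1}$$

### 3.2 A toy model and the granularity

Take $b\equiv1$ on the complete bipartite graph with $m$ left peers and $rm$ right peers. The equilibrium ratio is $r$ on the left and $1/r$ on the right. The $i$-th best peers of the two sides are matched. So a left peer of rank $x$ gets a mate of rank about $x/r$, or none if $x>r$.

For any admissible $\rho$, this suggests the prediction
$$\hat y_v=\min(1,x_v/\rho_v).$$
Its accuracy will be governed by the *granularity*
$$\sigma=\sigma(G,b,\rho)=\min_{f\ge0}\Big\{\|f\|_\infty+\frac1B\sum_v|f(v)-\ell_vb(v)|\Big\}\in(0,1].$$
This is the value of a linear program that does not involve the ranks. For a $d$-regular graph with constant quota $b$ and $\rho\equiv1$, constant weights give $\sigma\le b/d$.

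## 4 Global ranking on arbitrary acceptance graphs

### 4.1 Replacing the independence assumption

For $0\le t<1$, let $q_v(t)$ be the number of slots of $v$ with $y>t$ in the stable configuration. A superscript $u\leftarrow s$ means that the rank of $u$ is reset to $s$ and the stable configuration is recomputed.

The first lemma is a form of the alternating-path argument used for Ranking [5].

**Lemma 2.** *For all $u$, $s$ and $t$, and distinct ranks,*
$$\sum_{v\ne u}|q_v(t)-q_v^{u\leftarrow s}(t)|\le4b(u).$$

**Proof.** Run the same scan on $G$ and on $G-u$. Consider the $\ell^1$ distance between the two vectors of free slots on $V\setminus\{u\}$.

Each accepted edge at $u$ increases this distance by at most one. Suppose another edge is accepted in only one run. Then one of its ends has a free slot in that run and none in the other. The distance drops by one at that end and grows by at most one at the other end. Hence the distance never exceeds $b(u)$.

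We use two valid scanning orders. Sort the edges by their worse rank and then their better rank, and stop after those with both ranks at most $t$. The free slots are then $q_v(t)$ for all $v$ with $x_v\le t$. Next sort by better rank and then worse rank, and stop after the edges with some rank at most $t$. The free slots are then $q_v(t)$ for all $v$ with $x_v>t$.

Thus deleting $u$ changes $(q_v(t))_{v\ne u}$ by at most $2b(u)$. So does reinserting it with rank $s$. $\square$

For $T\in[0,1]$, define
$$m_v(T)=\frac1{b(v)}\,\mathbb E\Big[\mathbf 1_{x_v\le T}\sum_{\text{slots of }v}\min(y,T)\Big]=\frac1{b(v)}\int_0^T\mathbb E\big[\mathbf 1_{x_v\le T}\,q_v(t)\big]\,dt .$$
Note that $0\le m_v(T)\le T^2$. The next lemma combines the linear form of stability [15] with the replace-one-sample argument of [16].

**Lemma 3.** *On every overlay and for every $T$,*
$$\sum_{uv\in E}\big(m_u(T)+m_v(T)-T^2\big)_+\le\tfrac92B .$$

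**Proof.** For adjacent $u$ and $v$, let
$$m_{v,u}=\frac1{b(v)}\mathbb E\big[\mathbf 1_{x_u,x_v\le T}\,q_v(x_u)\big]=\frac1{b(v)}\int_0^T\mathbb E\big[\mathbf 1_{x_v\le T}\,q_v^{u\leftarrow t}(t)\big]\,dt .$$
Lemma 2 gives $\sum_{v\in N(u)}|m_v(T)-m_{v,u}|\le4b(u)$. By stability,
$$\frac{q_v(x_u)}{b(v)}+\frac{q_u(x_v)}{b(u)}\le1+\mathbf 1_{uv\in M}.$$
Therefore $m_{v,u}+m_{u,v}\le T^2+\mathbb P(uv\in M)$. Sum over the edges and use $|M|\le B/2$. $\square$

### 4.2 Main results

For an admissible $\rho$, put
$$Q=\frac1B\,\mathbb E\sum_{\text{slots}}\ell_v(y-\hat y_v)^2,\qquad \Delta=\frac1B\,\mathbb E\sum_{\text{slots}}|y-\hat y_v| .$$

**Theorem 1 (Exchange law).** *For every overlay and every admissible $\rho$,*
$$Q\le63\,\sigma\qquad\text{and}\qquad\frac{\sigma^2}{64}\le\Delta\le10\,\sigma^{1/3}.$$
*In particular, $\Delta\to0$ if and only if $\sigma\to0$.*

**Theorem 2 (Stratification criterion).** *A sequence of overlays stratifies if and only if, for every constant $K$,*
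$$\max_{F\subseteq E,\ |F|\le KB}\ \ \max_{A\subseteq V}\ \big(b(A)-b(N_{G-F}(A))\big)=o(B).$$

**Theorem 3 (No other law).** *Consider a sequence of overlays with uniformly bounded quotas and no isolated peers, and let $\rho$ be an equilibrium of each. Suppose there are deterministic measurable functions $g_v:[0,1]\to[0,1]$, depending on the overlay and the peer, such that*
$$\frac1B\,\mathbb E\sum_{\text{slots}}|y-g_v(x_v)|\to0 .$$
*Then $\Delta\to0$ and $\sigma\to0$.*

#### Proof of Theorem 1

**A deterministic inequality.** Define
$$\Psi(T)=\sum_{\text{slots}}\ell_v\mathbf 1_{x_v\le T}\big(\min(y,T)-\min(\hat y_v,T)\big).$$
We claim that every configuration satisfies
$$\sum_{\text{slots}}\ell_v(y-\hat y_v)^2\le2\Psi(1)+12\int_0^1\Psi(T)\,dT.\tag{2}$$
It suffices to check this for each empty slot and for the two slots of each matched pair. Write $\psi$ for the corresponding contribution to $\Psi$.

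*An empty slot.* Here $\psi\ge0$ and $\psi(1)=\ell_v(1-\hat y_v)\ge\ell_v(1-\hat y_v)^2$.

*A pair with both ratios at least $1$.* Let $x=x_v<z=x_u$. Put $p=x(1-1/\rho_v)$ and $p'=z(1-1/\rho_u)$, both in $[0,1]$. Then $\psi=0$ on $[0,x)$, $\psi(T)\ge T-x$ on $[x,z)$, and $\psi=p+p'$ on $[z,1]$. The two errors are $p+(z-x)$ and $p'-(z-x)$. Their squares sum to at most
$$2(p+p')+4(z-x)^2\le2\psi(1)+8\int_0^1\psi .$$

*A pair with $\ell:=\rho_v<1$.* Let $x=x_v$, $z=x_u$, $\hat y=\hat y_v$ and $k=1/\rho_u$. By (R1), $k\le\ell$. We have $\psi(T)=0$ for $T<\min(x,z)$, and otherwise
$$\psi(T)=\begin{cases}(\ell T-x)_+&x\le T<z,\\ T-kz&z\le T<x,\\ (\ell-k)z+(x-\ell T)_+&T\ge\max(x,z).\end{cases}$$
Thus $\psi\ge0$ and $\psi(1)\le1$.

If $\hat y<T<z$, then $\psi(T)=\ell(T-\hat y)$. If $z<T<\hat y$, then $\psi(T)\ge\ell\min(T-z,\hat y-T)$. In either case,
$$\int_0^1\psi\ge\ell(z-\hat y)^2/4 .$$
The error in the slot of $u$ is $x-kz=\psi(1)+\ell(\hat y-z)$. So the pair contributes at most $3\ell(z-\hat y)^2+2\psi(1)$ to the left side of (2). This proves (2).

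**The mean of $\Psi$.** Integration gives
$$\mathbb E\big[\mathbf 1_{x_v\le T}\min(\hat y_v,T)\big]-\frac{T^2}2=\begin{cases}T^2(1-\rho_v)/2&\rho_v\le1,\\ T^2(1/\rho_v-1)/2&\rho_v\ge1.\end{cases}$$
This changes sign when $\rho_v$ is replaced by $1/\rho_v$. By (R2), its sum with weights $\ell_vb(v)$ vanishes. Hence, for any $f\ge0$,
$$\begin{aligned}\mathbb E\Psi(T)&=\sum_v\ell_vb(v)\Big(m_v(T)-\frac{T^2}2\Big)\\&\le\sum_{uv\in E}f(uv)\big(m_u(T)+m_v(T)-T^2\big)+\frac12\sum_v|f(v)-\ell_vb(v)|.\end{aligned}\tag{3}$$
Take $f$ attaining $\sigma$. Lemma 3 gives
$$\mathbb E\Psi(T)\le\tfrac92\sigma B,\tag{4}$$
and (2) gives $Q\le63\sigma$.

**Upper bound on $\Delta$.** Let $0<\varepsilon\le1$. A slot with $\rho_v<\varepsilon$ has zero error unless it is filled or $x_v<\varepsilon$. By (1), such slots contribute at most $2\varepsilon$ to $\Delta$. Applying Cauchy–Schwarz to the others gives
$$\Delta\le\sqrt{Q/\varepsilon}+2\varepsilon.\tag{5}$$
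Take $\varepsilon=\sigma^{1/3}$.

**Lower bound on $\Delta$.** Fix $s\in(0,1]$ and call a slot *bad* if $|y-\hat y_v|>s$. The expected number of bad slots is at most $\Delta B/s$.

Let $f(uv)$ be the probability that $uv\in M$ and neither of its two slots is bad. This event requires $|x_u-\hat y_v|\le s$, so $f(uv)\le2s$.

We have $\mathbb P(\hat y_v<1-s)\ge(1-s)\ell_v$. On that event, each slot of $v$ is filled or bad. A bad slot spoils at most itself and one opposite slot, so
$$\sum_v\big(\ell_vb(v)-f(v)\big)_+\le sB+2\Delta B/s .$$
By (1) with $\varepsilon=1$, we also have $\sum_vf(v)\le\sum_v\ell_vb(v)$. The sum of the absolute differences is therefore at most twice the displayed bound.

Thus $\sigma\le4s+4\Delta/s$. Optimizing over $s$ gives $\sigma\le8\sqrt\Delta$. $\square$

#### Proof of Theorem 2

Take $\rho\equiv1$. By Theorem 1, stratification is equivalent to $\sigma\to0$.

Let $f$ attain $\sigma$. For any $A$ and $F$,
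$$\sum_{v\in A}f(v)\le\sum_{u\in N_{G-F}(A)}f(u)+2\sigma|F| .$$
So the maximum in the statement is at most $(2+2K)\sigma B$. This proves necessity.

Conversely, fix $\eta>0$ and build a flow network on two copies of $V$. The source feeds each $v$ with capacity $b(v)$. Each copy $u'$ feeds the sink with capacity $b(u)$. Each ordered adjacent pair gives an arc $v\to u'$ of capacity $\eta$.

Let the source side of a minimum cut consist of the source, a set $A$, and the copies of a set $A'$. Let $F$ be the set of edges underlying the middle arcs of this cut. The cut has capacity at most $B$, so $|F|\le B/\eta$. Also $N_{G-F}(A)\subseteq A'$. By hypothesis, the capacity is at least
$$B-b(A)+b(A')\ge B-o(B).$$

Take a maximum flow, and let $f(uv)$ be the average of its values on $v\to u'$ and $u\to v'$. Then $f\le\eta$, $f(v)\le b(v)$ and $\sum_vf(v)=B-o(B)$. Hence $\limsup\sigma\le\eta$ for every $\eta>0$. $\square$

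#### Proof of Theorem 3

Let $\bar b$ bound the quotas, and put
$$e_v=\frac1{b(v)}\mathbb E\sum_{\text{slots of }v}|y-g_v(x_v)| .$$
Fix $s>0$ and an edge $uv$. Let $A_v=\{x_u<g_v(x_v)-s\}$, and define $A_u$ symmetrically. Since $x_u$ is uniform and independent of $x_v$,
$$m_v(T)\le\mathbb P\big(A_v\cap\{x_u,x_v\le T\}\big)+s+e_v .$$

Suppose that $A_u$ and $A_v$ both hold, and that all slots of $u$ and $v$ are within $s$ of $g_u(x_u)$ and $g_v(x_v)$ respectively. Then each of the two peers strictly prefers the other to all its slots. So $uv$ is blocking, which is impossible.

Markov's inequality therefore gives $\mathbb P(A_u\cap A_v)\le\bar b(e_u+e_v)/s$. Consequently,
$$m_u(T)+m_v(T)-T^2\le2s+(1+\bar b/s)(e_u+e_v).$$
Apply (3) with the equilibrium weights $f^*$, whose loads are exactly $\ell_vb(v)$. Uniformly in $T$,
$$\mathbb E\Psi(T)\le sB+(1+\bar b/s)\sum_vb(v)e_v=sB+o(B).$$
As $s$ is arbitrary, (2) gives $Q\to0$. Then (5) gives $\Delta\to0$, and Theorem 1 gives $\sigma\to0$. $\square$

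### 4.3 Regular acceptance graphs

Here $\rho\equiv1$, so $\Delta$ is the mean rank offset.

**Theorem 4.** *Let $G$ be $d$-regular with constant quota $b\le d$. Write its least adjacency eigenvalue as $-(1-\gamma)d$. Then*
$$\frac b{12d}\le\Delta\le\min\Big(8\sqrt{\frac bd},\ \frac{36\,b}{\gamma d}\Big),$$
*where the last term is infinite if $\gamma=0$.*

**Proof.** Put $s=b/(6d)$. A peer has on average at most $2sd$ neighbors within $s$ of its rank, and at most $bs$ empty slots with $|y-x_v|\le s$. Since $2sd+bs\le b/2$, we get $\Delta\ge s/2$. The first upper bound follows from $\Delta^2\le Q\le63b/d$.

For the second upper bound, fix $x<t$ and define
$$J_u(x,t)=\#\{w\in N(u):x_w<x,\ q_w(t)>0\},$$
$$h_u=\mathbf 1_{J_u(x,t)\ge5b},\qquad a_u=\frac{q_u^{u\leftarrow x}(t)}b .$$

Suppose $h_u=1$, and reset the rank of $u$ to $x$ or to $t$. By Lemma 2, at least $b$ neighbors of rank below $x$ still have a slot with $y>t$. If $u$ had a slot with $y>x$, stability would make all of them mates of $u$, leaving no room for that slot. Hence
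$$a_uh_u=0,\qquad h_u\le1-q_u^{u\leftarrow t}(x)/b.\tag{6}$$

If $h_u=0$ and $v\in N(u)$, Lemma 2 gives $J_u^{v\leftarrow x}(x,t)<9b$. Therefore
$$\int_0^t\mathbb E\sum_{v\in N(u)}a_v(1-h_u)\,dx\le\mathbb E\,\#\{v\in N(u):x_v<t,\ q_v(t)>0,\ J_u(x_v,t)<9b\}\le9b.\tag{7}$$
The last step holds because only the best $9b$ neighbors with $q_v(t)>0$ can be counted.

Let $P$ be the adjacency matrix divided by $d$, and let $|\cdot|$ denote the sum of coordinates. Note that $0\le\gamma\le1$. By (6), $0\le a+h\le1$. So
$$4\langle a,Ph\rangle=\langle a+h,P(a+h)\rangle-\langle a-h,P(a-h)\rangle\le(2-\gamma)(|a|+|h|).$$
Rearranging gives
$$\langle a,P(\mathbf 1-h)\rangle\ge\frac\gamma2|a|+\frac{2-\gamma}4(|a|-|h|).\tag{8}$$

Put $S_+=\mathbb E\sum_{\text{slots}}(y-x_v)_+$ and $S_-=\mathbb E\sum_{\text{slots}}(x_v-y)_+$. A matched pair contributes equally to both, and an empty slot only to $S_+$. Hence $S_-\le S_+$. By the definition of $a$ and by (6),
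$$\iint_{x<t}\mathbb E|a|=S_+/b,\qquad\iint_{x<t}\mathbb E|h|\le S_-/b .$$
Integrating (8) and using (7) gives $\gamma S_+/(2b)\le9bn/d$. Finally, $\Delta\le2S_+/(bn)$. $\square$

### 4.4 Observations

**The order of the error is optimal.** On $K_{d,d}$ with $b\equiv1$, mates are corresponding order statistics of two independent samples. So
$$Q=\frac2d\sum_{i=1}^d\frac{i(d+1-i)}{(d+1)^2(d+2)}=\frac1{3(d+1)},$$
while $\sigma\le1/d$.

**Large degrees do not suffice.** Take a clique on $m$ peers and attach a private neighbor to each. Add $2\lfloor\sqrt m\rfloor$ peers adjacent to everybody, and set $b\equiv1$. All degrees diverge, and there is a perfect matching, so $\rho\equiv1$ is an equilibrium. Deleting the $m$ private edges violates the criterion of Theorem 2. This overlay does not stratify, and by Theorem 3 it obeys no deterministic law at all.

**Few slots stay empty.** For $\rho\equiv1$, $\Psi(1)$ is the sum of $1-x_v$ over the empty slots. Sum the inequality $s\le(1-x_v)+(s-1+x_v)_+$ over these slots and use (4). For $s\le1$, their expected number is at most $(9\sigma/(2s)+s/2)B$. Choosing $s=3\sqrt\sigma$ bounds it by $3\sqrt\sigma\,B$; this bound is trivial if $3\sqrt\sigma>1$.

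In particular, Ranking matches in expectation at least a fraction $1-3/\sqrt k$ of any graph that is $k$-regular or has $k$ disjoint perfect matchings. This removes bipartiteness from the result of [7].

## 5 Other utility functions

### 5.1 Model

Let $\Theta$ be a compact metric space with a probability measure $\mu$ of full support. Peers now have independent *types* $\tau_v=(\theta_v,x_v)$ in $\mathcal T=\Theta\times[0,1]$, with law $\nu=\mu\otimes\mathrm{Leb}$.

A peer of type $\tau$ bears a cost $c(\tau,\tau')$ for a mate of type $\tau'$. We assume that $c$ is **continuous, and strictly increasing in the rank coordinate of $\tau'$**.

The value $y$ of a slot is now its cost, and an empty slot costs $1$. Configurations must have $y\le1$ in every slot. An edge $uv\notin M$ is blocking if $v$ has a slot with $y>c(\tau_v,\tau_u)$ and $u$ has one with $y>c(\tau_u,\tau_v)$.

Preferences may now be cyclic, so stable configurations need not exist or be unique. They exist if $G$ is bipartite, by deferred acceptance [17]. They also exist on every graph for the bandwidth-and-latency cost $\varphi(x')+\operatorname{dist}(\theta,\theta')$: scan the mutually acceptable edges by increasing $\varphi(x)+\varphi(x')+\operatorname{dist}(\theta,\theta')$.

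The *complete market with imbalance $r$* has a left population $\nu$, a right population $r\nu$, and no graph constraint. A *stable outcome* consists of a measure $\pi$ on $\mathcal T^2$ and bounded Borel functions $C,C'\le1$, the costs borne on the left and right, such that:

- **(S1)** the marginals satisfy $\pi_1\le\nu$ and $\pi_2\le r\nu$, with equality on $\{C<1\}$ and $\{C'<1\}$ respectively;
- **(S2)** $c(s,s')\le C(s)$ and $c(s',s)\le C'(s')$ for $\pi$-almost every $(s,s')$;
- **(S3)** no pair has both $c(s,s')<C(s)$ and $c(s',s)<C'(s')$.

Stable outcomes exist by the limiting argument of [14]. Take a weak limit of finite stable matchings, recording singles as matched to an extra point of cost $1$. Let $C(s)$ and $C'(s')$ be the largest costs of these types on the support of the limit.

For a global ranking, one can take $C(x)=\min(1,x/r)$.

### 5.2 Main result

**Theorem 5 (Reduction to complete markets).** *Fix a cost $c$ as above, a stable outcome $(\pi,C,C')$ with imbalance $r$, and constants $\kappa>1$ and $\varepsilon>0$. Consider overlays with admissible ratios and $\sigma\to0$. On each, choose a configuration, as a function of the types, with $o(B/\sigma)$ blocking edges in expectation; any stable configuration qualifies.*

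*Then all but $o(B)$ slots, in expectation, satisfy both*
$$\rho_v\ge\kappa r\ \Longrightarrow\ y\le C(\tau_v)+\varepsilon,\qquad\qquad\rho_v\le r/\kappa\ \Longrightarrow\ y\ge C(\tau_v)-\varepsilon .$$

The proof adapts the classical opposition of interests between stable matchings [18]. A slot that does better than in the reference market has a partner that does worse. Conversely, slots that do worse force $\kappa$ times as many to do better. The difficulty is that $\pi$ is typically singular, so its pairs do not occur along edges of $G$. We first smooth it.

For $\tau=(\theta,x)$ with $x\ge\delta$, write $\tau^\delta=(\theta,x-\delta)$. By compactness, for $0<\delta<1$,
$$\lambda(\delta):=\min_{s,\tau}\big(c(s,\tau)-c(s,\tau^\delta)\big)>0 .$$
We also use the following fact, obtained by approximating $\phi$ in $L^1(\nu)$ by continuous functions.

> $(*)$ Let $\phi$ be bounded and Borel. Consider measures on pairs $(s,\tau)$ at distance at most $h$, with both marginals bounded by a fixed multiple of $\nu$. Then $\int|\phi(s)-\phi(\tau)|\to0$ uniformly as $h\to0$.

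**Lemma 4.** *For all $\varepsilon,\alpha>0$ there are $\varepsilon'>0$ and a bounded Borel function $k\ge0$ on $\mathcal T^2$ with the following properties. Its marginals $k_1(\tau)=\int k(\tau,\cdot)\,d\nu$ and $k_2(\tau')=\int k(\cdot,\tau')\,d\nu$ satisfy*
$$k_1\le1,\qquad k_2\le r,\qquad\int_{\{C<1\}}(1-k_1)\,d\nu\le\alpha .$$
*Moreover, $k(\tau,\tau')>0$ implies*
$$c(\tau,\tau')\le C(\tau)+\varepsilon\qquad\text{and}\qquad c(\tau',\tau)<C'(\tau')-\varepsilon'.\tag{9}$$

**Proof.** Partition $\mathcal T$ into finitely many Borel cells of diameter at most $h$. Start with $(s,s')$ distributed according to $\pi$, and discard it if the rank of $s$ is below $\delta$. Independently, draw $\tau$ from $\nu$ conditioned on the cell of $s^\delta$, and $\tau'$ from $\nu$ conditioned on the cell of $s'$. Null cells are almost never encountered.

The resulting measure has marginals at most $\nu$ and $r\nu$. Its density $k^0$ with respect to $\nu\otimes\nu$ is constant on products of cells, hence bounded. We set it to zero on null cells.

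Its first marginal density is obtained from $d\pi_1/d\nu$ by a translation followed by averaging on cells. It therefore converges to $d\pi_1/d\nu$ in $L^1$ as $\delta,h\to0$. By (S1), this limit equals $1$ on $\{C<1\}$.

By (S2), uniform continuity of $c$, and $(*)$ applied to $C$, the mass violating the first inequality of (9) also tends to zero. Fix $\delta$ so that this mass and the $L^1$ error total at most $\alpha/2$ for all small $h$.

Now let $h\to0$. Almost everywhere,
$$c(\tau',\tau)\le c(s',s^\delta)+o(1)\le C'(s')-\lambda(\delta)+o(1).$$
Take $\varepsilon'=\lambda(\delta)/2$. By $(*)$ applied to $C'$, the mass violating the second inequality of (9) is eventually at most $\alpha/2$. Let $k=k^0$ where (9) holds, and $k=0$ elsewhere. $\square$

#### Proof of Theorem 5

Put $R=\kappa r$, $X=\{\rho\ge R\}$ and $Y=\{\rho\le1/R\}$. These sets may overlap. Admissibility gives
$$N(Y)\subseteq X,\qquad\sum_{v\in X}\ell_vb(v)=\sum_{u\in Y}\ell_ub(u).\tag{10}$$

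Call a slot of $v\in X$ *$\varepsilon$-unlucky* if $y>C(\tau_v)+\varepsilon$. Call a slot of $u\in Y$ *$\varepsilon$-lucky* if $y<C'(\tau_u)-\varepsilon$. Let $U(\varepsilon)$ and $L(\varepsilon)$ be the upper limits of their expected numbers divided by $B$. Let $U_0,L_0\le1$ be the suprema of these over $\varepsilon>0$.

We show that $\kappa U_0\le L_0\le U_0$, which forces $U_0=L_0=0$.

**Proof that $L_0\le U_0$.** Fix $\varepsilon,\alpha>0$. By uniform continuity and $(*)$, we can choose $\delta$ so that $|c(\tau^\delta,\cdot)-c(\tau,\cdot)|\le\varepsilon/2$ and the set
$$Z=\{\tau=(\theta,x):x\ge\delta,\ C'(\tau^\delta)\ge C'(\tau)-\varepsilon/2\}$$
has measure at least $1-\alpha$.

Consider an $\varepsilon$-lucky slot of $u$ with $\tau_u\in Z$. Its cost is below $1$, so it holds a mate $v$, and $v\in X$ by (10). The choice of $\delta$ gives $c(\tau_u^\delta,\tau_v)<C'(\tau_u^\delta)$. By (S3), $c(\tau_v,\tau_u^\delta)\ge C(\tau_v)$. Therefore
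$$c(\tau_v,\tau_u)\ge C(\tau_v)+\lambda(\delta).$$
So the opposite slot is $\lambda(\delta)/2$-unlucky. Distinct slots have distinct opposites, so $L(\varepsilon)\le U_0+\alpha$. Let $\alpha$ and $\varepsilon$ tend to zero.

**Proof that $\kappa U_0\le L_0$.** Fix $\varepsilon,\alpha>0$, take $k$ and $\varepsilon'$ from Lemma 4, and let $f$ attain $\sigma$. For adjacent $(v,u)\in X\times Y$, put
$$W_{vu}=f(uv)\,k(\tau_v,\tau_u).$$
Let $a_v$ be the fraction of slots of $v$ that are $\varepsilon$-unlucky. Let $a'_u$ be the fraction of slots of $u$ that are $\varepsilon'$-lucky.

Suppose $W_{vu}>0$ and $a_v>0$. By (9), $v$ prefers $u$ to one of its slots. Unless $uv$ is matched or blocking, every slot of $u$ then costs at most $c(\tau_u,\tau_v)$, and (9) gives $a'_u=1$.

The expected number of matched or blocking edges is $o(B/\sigma)$, and $W_{vu}\le\sigma\|k\|_\infty$. Hence
$$\mathbb E\sum_{v,u}W_{vu}a_v\le\mathbb E\sum_{v,u}W_{vu}a'_u+o(B).\tag{11}$$

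Write $f_Y(v)=\sum_{u\in N(v)\cap Y}f(uv)$. Given $\tau_v$, the sum $\sum_uW_{vu}$ has independent terms. Its mean is $f_Y(v)k_1(\tau_v)$ and its variance is at most $\|k\|_\infty^2\sigma f(v)$. Since $n\le B$ and $\sum_vf(v)\le2B$, Cauchy–Schwarz gives
$$\sum_{v\in X}\mathbb E\Big|\sum_uW_{vu}-f_Y(v)k_1(\tau_v)\Big|\le\|k\|_\infty\sqrt{2\sigma}\,B=o(B).$$
Because $N(Y)\subseteq X$, the same estimate compares $\sum_vW_{vu}$ with $f(u)k_2(\tau_u)$ for $u\in Y$.

These estimates bound absolute errors, and $a_v,a'_u\in[0,1]$. We may therefore substitute the means in (11), however the configuration depends on the types.

Next, (10) gives
$$\sum_{v\in X}\big(f(v)-f_Y(v)\big)=\sum_{v\in X}f(v)-\sum_{u\in Y}f(u)\le2\sigma B ,$$
and the terms on the left are nonnegative. So we may also replace $f_Y(v)$ by $\ell_vb(v)$ and $f(u)$ by $\ell_ub(u)$. Using $k_2\le r$, we obtain
$$\mathbb E\sum_{v\in X}\ell_vb(v)k_1(\tau_v)a_v\le r\,\mathbb E\sum_{u\in Y}\ell_ub(u)a'_u+o(B).$$

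On $X$ we have $\ell_v\ge\min(1,R)$, and on $Y$ we have $\ell_u\le\min(1,1/R)$. The quotient of these two bounds is $R=\kappa r$. Also, $a_v>0$ implies $C(\tau_v)<1$, so Lemma 4 gives
$$\mathbb E\sum_{v\in X}b(v)\big(1-k_1(\tau_v)\big)a_v\le\alpha B .$$
It follows that $\kappa(U(\varepsilon)-\alpha)\le L(\varepsilon')\le L_0$. Let $\alpha$ and $\varepsilon$ tend to zero.

**End of the proof.** The equality $U_0=0$ is the first implication of the theorem. For the second, exchange the two sides of the reference market and divide $\pi$ by $r$. This gives a stable outcome with imbalance $1/r$ and right-hand cost $C$. For that outcome, $L_0=0$ is the second implication. $\square$

### 5.3 Observations

**The two bounds meet outside a countable set of ratios.** Let $C_r$ and $C_{r'}$ come from any stable outcomes with $r<r'$. Apply Theorem 5 to stable matchings of growing complete bipartite graphs whose side ratio is a fixed rational in $(r,r')$. This yields $C_{r'}\le C_r$ almost everywhere.

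For any choice of outcomes, $r\mapsto\int C_r\,d\nu$ is thus monotone, and so is continuous outside a countable set. At a continuity point $r_0$, the costs for $r\uparrow r_0$ and for $r\downarrow r_0$ converge in $L^1$ to $C_{r_0}$. Hence, for every $\varepsilon>0$, all but $o(B)$ slots of peers with $\rho_v=r_0$ have $|y-C_{r_0}(\tau_v)|\le\varepsilon$. This parallels the generic uniqueness found in [13].

**Strict monotonicity cannot be dropped.** With $c\equiv0$ and $b\equiv1$, every maximal matching is stable. For even $d$, join an independent set of $d-1$ peers completely to a perfect matching on $d$ other peers. The graph is $d$-regular, and that matching leaves almost half the peers single. The conclusion of Theorem 5, with $r$ just below $1$, would forbid this.

## 6 Application to BitTorrent

As in [1], we identify Tit-for-Tat exchanges with the stable configuration of the bandwidth ranking, and ignore content availability. Theorem 1 then has three consequences.

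- **Share ratios.** Suppose a peer of rank $x$ uploads $S(x)$ per slot. When $\sigma$ is small, the predicted download/upload ratio of peer $v$ is $S(x_v/\rho_v)/S(x_v)$, provided $x_v<\rho_v$. For the Pareto profile $S(x)=1/x$, this is exactly the market ratio $\rho_v$.

- **Number of slots.** If $b(v)=\deg(v)/k$ for all $v$, the weights $f\equiv1/k$ give $\sigma\le1/k$ for $\rho\equiv1$. Such quotas guarantee a mean offset of at most $8/\sqrt k$, however irregular the graph is.

- **Firewalls.** Suppose a fixed fraction $\beta<1$ of the peers are firewalled, independently of rank. Two firewalled peers cannot connect, and every other pair is acceptable independently with probability $d/n$. Keep the quota $b$ constant and let $d\to\infty$.

  For $\beta\le1/2$, put weight $b/((1-\beta)d)$ on mixed edges and $b(1-2\beta)/((1-\beta)^2d)$ on edges between open peers. Degree concentration gives $\mathbb E\sigma\to0$ for $\rho\equiv1$, so stratification survives.

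  For $\beta>1/2$, take $\rho=\beta/(1-\beta)$ on open peers and its inverse on the others. Weight $b/(\beta d)$ on mixed edges again gives $\mathbb E\sigma\to0$. With $\beta=2/3$, an open peer of rank $x$ gets mates of rank about $x/2$, and the slower half of the firewalled peers get almost none. The threshold $1/2$ also appears in the fairness bound of Mol et al. [19].

## 7 Conclusion

On overlays of small granularity, the stable matching model of [1] is governed by the exchange equilibrium of [8]. Stratification is the case where the ratios equal one, and a robust Hall condition decides when it occurs. For continuous utilities that are strictly monotone in rank, the same ratios reduce the overlay to complete two-sided markets.

These results concern most slots of a stable, or nearly stable, configuration with i.i.d. types. We have not obtained guarantees for each individual peer, a convergence rate in Theorem 5, or a law for types correlated with the overlay.
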